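\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\title{Local support detection in super-resolution:\\ an inverse-distance law}
\author{Claude}
\date{Autonomous unpublished manuscript}

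\begin{document}
\maketitle

\begin{abstract}
We prove that total-variation minimization detects a point source from low-pass data without any global assumption on the signal. Let the signal consist of spikes separated by $\Delta$ and an arbitrary complex measure, observed up to a cut-off frequency $f_c$ in any dimension. The error at each spike is controlled by the mass of that measure and by the noise, both weighted by $(1+f_cr)^{-1+\beta}$, where $r$ is the distance to the spike. In one dimension this holds for $\Delta\ge 2/f_c$. For a bounded number of spikes $\beta=0$, and the resulting inverse-distance law is optimal in every dimension. For arbitrarily many spikes the best $\beta$ is of exact order $1/(f_c\Delta)$.
\end{abstract}

\section{Introduction}

A scene that calls for super-resolution is seldom resolvable everywhere. Star fields contain crowded regions and diffuse emission as well as isolated stars, and spectra contain bands as well as lines. We would like to trust the reconstruction of a source on the basis of what lies near it. To model this, consider a signal on the torus $\T^d=\R^d/\Z^d$ of the form
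\begin{equation}
x=x_T+w,\qquad x_T=\sum_{t_j\in T}a_j\delta_{t_j},
\end{equation}
where the $a_j$ are complex and the \emph{background} $w$ is any finite complex measure. The data are $y=\F x+z$, where $z$ is noise and
\begin{equation}
\F x(k)=\int_{\T^d}e^{-2\pi i k\cdot t}\,x(dt),\qquad k\in\Z^d,\quad |k|\le f_c .
\end{equation}
Here $f_c$ is an integer, $|k|$ is the Euclidean norm, as for a circular aperture, and $\lambda_c=1/f_c$. Distances on $\T^d$ wrap around. Only the spikes in $T$ will be required to be separated.

\begin{definition}[Separation]
$\Delta=\Delta(T)$ is the least distance between distinct points of $T+\Z^d$. Thus $\Delta=1$ for a single spike, and we also set $\Delta=1$ if $T$ is empty.
\end{definition}

When $\|z\|_2\le\delta$, the standard estimate is a solution of
\begin{equation}\label{eq:tv}
\min_{\tilde x}\ \TV{\tilde x}\quad\text{subject to}\quad \|\F\tilde x-y\|_2\le\delta .
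\end{equation}
We use just one property of such a solution $\hat x$. It is \emph{minimal}: no measure with the same coefficients $\F\hat x$ has smaller total variation. Solutions of the penalized program (the Beurling Lasso) are minimal too. The noise enters our bounds through the low-pass error
\[
e(t)=\sum_{|k|\le f_c}\F(\hat x-x)(k)\,e^{2\pi ik\cdot t}.
\]
For \eqref{eq:tv} we have $\|e\|_{L^2}\le2\delta$.

Let $d=1$, $w=0$ and $\Delta\ge2\lambda_c$. Cand\`es and Fernandez-Granda proved that \eqref{eq:tv} is then exact without noise \cite{CFG14} and stable with noise \cite{CFG13}. Fernandez-Granda \cite{FG13} asked how the accuracy at one spike is affected by the signal elsewhere, and showed that the amplitudes of the other spikes play no role. That answer needs the \emph{entire} signal to be separated. Later localization results \cite{ADG,TBR,DP,LT} also rest on a separation or source condition for the entire signal. A background can be included, as in \cite[Theorem 1]{PKP}, but then $\TV{w}$ is added to the error at every spike. One bright unresolved pair, however remote, makes such a guarantee vacuous. This leaves a basic question: \emph{when total-variation minimization fails in one part of a scene, how far does the failure spread?} Our main result answers it. Let $\Nb_j$ be the ball of radius $0.1649\lambda_c$ about $t_j$, as in \cite{FG13}.

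\begin{theorem}\label{thm:main}
There are constants $\gamma\ge2$, $\kappa$, $C$ and $\beta_0<1$ depending only on $d$, with $\gamma=2$ for $d=1$, such that the following holds. Assume $\Delta\ge\gamma\lambda_c$, let $w$ be arbitrary and let $\hat x$ be minimal. Put
\[
\beta=\min\Big\{\beta_0,\frac{\kappa\lambda_c}{\Delta}\Big\},\qquad
\eps(t_0)=\int_{\T^d}\frac{|w|(dt)+|e(t)|\,dt}{(1+|t-t_0|/\lambda_c)^{1-\beta}} .
\]
Then for all $t_j\in T$ and $t_0\in\T^d$,
\begin{align*}
\text{(i)}\quad&\big|a_j-\hat x(\Nb_j)\big|+\lambda_c^{-1}\Big|\int_{\Nb_j}(t-t_j)\,\hat x(dt)\Big|\le C\eps(t_j),\\
\text{(ii)}\quad&\int_{\Nb_j}|t-t_j|^2\,|\hat x|(dt)\le C\lambda_c^2\,\eps(t_j),\\
\text{(iii)}\quad&|\hat x|\Big(\{|t-t_0|\le\lambda_c\}\setminus\bigcup_j\Nb_j\Big)\le C\eps(t_0).
\end{align*}
The same bounds hold with $\beta=0$ if $C$ is replaced by $C(1+|T|)^{\kappa}$.
\end{theorem}

The estimator does not know how $x$ is split, so $T$ can be any separated set of atoms of $x$. These atoms do not contribute to $\eps$, whatever their size. Everything else is discounted by its distance. For \eqref{eq:tv} the noise contributes at most $2\delta$, so the case $d=1$, $w=0$ gives back the bounds for individual spikes in \cite{FG13}. Properties (i) and (ii) immediately yield a detection guarantee.

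\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $|a_j|>2C\eps(t_j)$. Then the support of $\hat x$ contains a point $\hat t_j$ such that $\hat t_j$ and the centroid $\bar t_j=\Re\big(\int_{\Nb_j}t\,\hat x(dt)/\hat x(\Nb_j)\big)$ satisfy
\[
|\hat t_j-t_j|\le\lambda_c\sqrt{\frac{2C\eps(t_j)}{|a_j|}},\qquad
|\bar t_j-t_j|\le\lambda_c\,\frac{2C\eps(t_j)}{|a_j|}.
\]
\end{corollary}

Both the inverse-distance decay and the loss $\beta$ are real, even without noise.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\tau\le1/2$, and let $m,N$ be integers with $2\le m\le2f_c$ and $1\le N\le f_c/4$. There is a real signal $x=x_T+w$ with $\Delta(T)\ge m\lambda_c/2$ and a spike $t_0\in T$ such that $w\ne0$ is supported at distance at least $N\lambda_c/2$ from $t_0$, the amplitude of the spike obeys
\[
|a_0|\ge c\,\tau^{-1}N^{-1+1/m}\,\TV{w}
\]
for a numerical constant $c>0$, and every solution of \eqref{eq:tv} with $z=0$, $\delta=0$ vanishes on $\{|t-t_0|<\tau\lambda_c/2\}$.
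\end{theorem}

Take $\tau=1/2$. For $m=2f_c$ the set $T$ is a single spike, and a background of unit mass at distance $r$ erases a spike of amplitude comparable to $\lambda_c/r$. This matches Theorem~\ref{thm:main}. For fixed $m$ and $N\to\infty$, we see that (i) cannot hold at separation $m\lambda_c/2$, with a constant independent of $f_c$ and $T$, unless $\beta\ge1/m$. Hence the best exponent lies between $\lambda_c/(3\Delta)$ and $\kappa\lambda_c/\Delta$: resolvable spikes help to transmit errors. Small values of $\tau$ show in the same way that the centroid bound is sharp.

The law does not improve with the dimension. The point-spread function of a circular aperture decays like $r^{-(d+1)/2}$, so for $d\ge2$ the convex program can carry errors further than the blur itself does. The proof also gives a bound at all scales for the minimal extrapolation of an arbitrary measure.

\begin{proposition}\label{prop}
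For any $x$, any minimal $\hat x$, any $t_0$ and $\lambda_c\le r\le1$,
\[
|\hat x|(\{|t-t_0|\le r\})\le C\int_{\T^d}\frac{r}{r+|t-t_0|}\big(|x|(dt)+|e(t)|\,dt\big).
\]
\end{proposition}

To our knowledge, no earlier bound for total-variation super-resolution decays with the distance to the unresolved part of the signal. Benedetto and Li \cite{BL} describe the supports of minimal extrapolations of general measures. Batenkov, Goldman and Yomdin \cite{BGY} show that spikes outside a cluster are well conditioned in the minimax sense. Their model has a fixed number of spikes and small noise, and their theorem does not concern \eqref{eq:tv}.

A certificate built from $x_T$ compares total masses, and so it does not see where the background is. We build test functions from the unknown dual solution $q$ instead. For $d=1$ the prototype is
\[
f(t)=\frac{q(t)-q(0)-tq'(t)}{t^2}.
\]
It has the same band limit as $q$ and decays like $1/|t|$. Moreover $\Re(f\bar q)\ge0$ wherever $|q|$ attains its maximum, and hence on the support of $\hat x$. Lemma~\ref{lem:barrier} produces a strictly positive version in every dimension from the Dirichlet-to-Neumann operator of the ball, and is the main new tool. We combine it with the interpolants of \cite{CFG14,FG13} and with a form of Widman's hole-filling argument \cite{Widman}. The outcome is similar in spirit to interior estimates for finite elements \cite{NS}. We do not optimize constants, and we do not know the sharp exponent for a square frequency band when $d\ge2$.

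\section{Proof of Theorem~\ref{thm:main}}

We multiply all lengths by $2\pi f_c$ and leave masses unchanged. The torus $\T_L$ now has side $L=2\pi f_c$, the separation is $D=2\pi f_c\Delta\in[4\pi,L]$, and the observed waves $e^{i\xi\cdot t}$ have $|\xi|\le1$. Measures and the set $T$ are lifted periodically to $\R^d$. Unless indicated, integrals are over $\R^d$ and sums are over the lifted set $T$. We write $|t|_L=\dist(t,L\Z^d)$ and $\jb t=1+|t|$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$.

Let $\B_\rho$ be the space of bounded continuous functions with spectrum in $\{|\xi|\le\rho\}$, and let $\B=\B_1$. Every $f\in\B$ equals $f*\chi$ for a fixed Schwartz function $\chi$. Therefore a bound on $|f|$ by a constant, or by any of the weights below, passes to its derivatives. Set
\[
h=\hat x-x_T,\qquad \nu=w+e\,dt,\qquad \mu=|\nu| .
\]
Then $\F h=\F\nu$, and periodizing $f$ gives
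\begin{equation}\label{eq:test}
\int f\,dh=\int f\,d\nu\qquad\text{if } f\in\B \text{ and } f=O(|t|^{-d-1}).
\end{equation}
With $n=d+3$ and $R\ge1$, define
\begin{gather*}
\omega(t)=\min\{1,\dist(t,T)^2\},\qquad E=\omega\,|\hat x|,\qquad W_R(t)=(1+|t|/R)^{-n},\\
E_R(t_0)=\int W_R(t-t_0)\,dE,\qquad
\eps_\beta(t_0)=\int_{\T_L}(1+|t-t_0|_L)^{\beta-1}\,d\mu .
\end{gather*}
We often use two elementary estimates. Since $R/(R+|t|)$ increases with $R$,
\begin{equation}\label{eq:W}
\frac{W_R(t)}{R}\le\Big(\frac1{R+|t|}+\frac1S\Big)W_S(t),\qquad 1\le R\le S .
\end{equation}
Since $\sum_{k\in\Z^d}W_L(t+Lk)\lesssim1$, every positive periodic measure $\zeta$ satisfies
\begin{equation}\label{eq:P}
\int\big((R+|t|)^{-b}+L^{-b}\big)W_L\,d\zeta\lesssim\int_{\T_L}\frac{d\zeta}{(R+|t|_L)^{b}},\qquad 1\le R\le L,\quad 0\le b\le1 .
\end{equation}

The theorem rests on the following estimate, proved in Section~\ref{sec:local}. In it, $|T|$ counts the spikes in one period.

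\begin{lemma}\label{lem:local}
For suitable $\kappa$ and $\beta_0<1$, and $\beta$ as in Theorem~\ref{thm:main}, every $t_0$ satisfies $E_1(t_0)\lesssim\eps_\beta(t_0)$ and $E_1(t_0)\lesssim(1+|T|)^\kappa\eps_0(t_0)$.
\end{lemma}

This gives (ii) and (iii) at once. For (i) we follow the decoupling idea of \cite[Lemma 2.2]{FG13}, using the interpolants constructed in Section~\ref{sec:interp}.

\begin{lemma}\label{lem:interp}
Assume $\Delta\ge\gamma\lambda_c$.
\begin{itemize}
\item[(a)] For every periodic choice of unimodular numbers $v_j$ there is a periodic $p\in\B$ with $p(t_j)=v_j$ and $|p|\le1-c\,\omega$.
\item[(b)] For every $j$ there is $\ell_j\in\B$ with $\ell_j(t_k)=\delta_{jk}$ and $\nabla\ell_j(t_k)=0$ for all $k$. The functions $\ell_j(t_j+\cdot)$ lie in a bounded subset of the Schwartz class that depends only on $d$.
\end{itemize}
\end{lemma}

By Taylor's formula, $|\ell_j-1_{\Nb_j}|\lesssim\omega\,W_1(\cdot-t_j)$. By \eqref{eq:test}, $\int\ell_j\,d\hat x=a_j+\int\ell_j\,d\nu$. Together with \eqref{eq:W} and \eqref{eq:P} this gives
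\[
|a_j-\hat x(\Nb_j)|\lesssim E_1(t_j)+\int W_1(t-t_j)\,d\mu\lesssim E_1(t_j)+\eps_0(t_j).
\]
The same argument with $(t-t_j)\ell_j$ bounds the first moment, and (i) follows.

We now prepare the proof of Lemma~\ref{lem:local}. Since $\hat x$ is minimal, the Hahn--Banach theorem provides a periodic $q\in\B$, necessarily a trigonometric polynomial, with $|q|\le1$ and $\int_{\T_L}q\,d\hat x=\TV{\hat x}$. Thus $\hat x=\bar q\,|\hat x|$, and $|q|=1$ on the support of $\hat x$. Take $p$ from Lemma~\ref{lem:interp} with $p(t_j)a_j=|a_j|$ (and $p=0$ if $T$ is empty), and put $g=q-p$. As measures,
\begin{equation}\label{eq:mono}
\Re(g\,h)=\big(1-\Re(p\bar q)\big)|\hat x|+\sum_j\big(|a_j|-\Re(q(t_j)a_j)\big)\delta_{t_j}\ge cE .
\end{equation}
Integration over one period gives the usual global bound (compare \cite[Lemma 2.1]{FG13}),
\begin{equation}\label{eq:global}
E(\T_L)\lesssim\mu(\T_L).
\end{equation}
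The next two lemmas localize it. The first gives a small power of decay, with no contribution from the spikes. The second gives the full power, at the price of a term for each spike.

\begin{lemma}\label{lem:hole}
There is $\alpha\in(0,1)$, depending only on $d$, such that for all $t_0$ and $S\ge1$,
\[
E_1(t_0)\lesssim S^{-\alpha}E_S(t_0)+\int\big(\jb{t-t_0}^{-\alpha}+S^{-\alpha}\big)W_S(t-t_0)\,d\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $1\le R\le S$ and $U(t)=W_S(t-t_0)/(R+|t-t_0|)$. Then
\[
\frac{E_R(t_0)}R\lesssim\frac{E_S(t_0)}S+\sum_jU(t_j)E_1(t_j)+\int U\,d\mu .
\]
\end{lemma}

For $S=L$, Lemma~\ref{lem:scale}, \eqref{eq:P} and \eqref{eq:global} give, for $1\le R\le L$,
\begin{equation}\label{eq:torus}
\frac{E_R(t_0)}R\lesssim\Sigma_R(t_0)+\int_{\T_L}\frac{d\mu}{R+|t-t_0|_L},\qquad
\Sigma_R(t_0):=\sum_{t_j\in T/L\Z^d}\frac{E_1(t_j)}{R+|t_j-t_0|_L}.
\end{equation}
When $T$ is empty, no separation is used and \eqref{eq:torus} is Proposition~\ref{prop}.

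\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

\emph{Step 1: a fixed exponent.} Lemma~\ref{lem:hole} with $S=L$, combined with \eqref{eq:P} and \eqref{eq:global}, gives $E_1(t_0)\lesssim\eps_{\beta_0}(t_0)$ for $\beta_0=1-\alpha$.

\medskip\noindent
\emph{Step 2: few spikes.} Let $s=|T|\ge1$; the case $s=0$ is contained in \eqref{eq:torus}. For $1\le R\le L$, apply Lemma~\ref{lem:hole} at $t_j$ with $S=R$, and then \eqref{eq:torus}, \eqref{eq:W} and \eqref{eq:P}:
\[
E_1(t_j)\lesssim R^{1-\alpha}\Sigma_R(t_j)+R\int_{\T_L}\frac{d\mu}{R+|t-t_j|_L}.
\]
Divide by $R+|t_j-t_0|_L$ and sum over one period. The triangle inequality and the bound $R(R+a+b)\le(R+a)(R+b)$ for $a,b\ge0$ yield
\[
\Sigma_R(t_0)\le CsR^{-\alpha}\Sigma_R(t_0)+Cs\,\eps_0(t_0),
\]
where we may take $C\ge1$. Choose $R=(2Cs)^{1/\alpha}$. If $R\le L$, then $\Sigma_1\le R\Sigma_R\lesssim sR\,\eps_0$ at $t_0$, and \eqref{eq:torus} at scale $1$ gives $E_1(t_0)\lesssim sR\,\eps_0(t_0)$. If $R>L$, then $E_1(t_0)\lesssim\mu(\T_L)\lesssim R\,\eps_0(t_0)$. This proves the second assertion for any $\kappa\ge1+1/\alpha$.

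\medskip\noindent
\emph{Step 3: from scale $1$ to scale $D$.} We claim that if $D$ is at least a constant $R_0$, then for all $t_0$
\begin{equation}\label{eq:theta}
E_1(t_0)\lesssim\Theta(t_0):=\frac{E_D(t_0)}D+\int\Big(\frac1{\jb{t-t_0}}+\frac1D\Big)W_D(t-t_0)\,d\mu .
\end{equation}
Use Lemma~\ref{lem:scale} with $S=D$. For any $t$ and $t_k$, one of $|t_k-t_0|$ and $|t-t_k|$ is at least $|t-t_0|/2$. Since $T$ is $D$-separated, it follows that
\[
\sum_kW_D(t_k-t_0)W_D(t-t_k)\lesssim W_D(t-t_0).
\]
So the spikes with $|t_k-t_0|\ge D/2$ contribute at most $CE_D(t_0)/D$. There is at most one other spike $t_j$, and
\begin{equation}\label{eq:one}
\frac{E_R(t_0)}R\lesssim\Theta(t_0)+\frac{E_1(t_j)}{R+|t_j-t_0|},\qquad 1\le R\le D,
\end{equation}
where the last term is absent if there is no such spike.

First take $t_0=t_j$. Lemma~\ref{lem:hole} with $S=R$, followed by \eqref{eq:one} and \eqref{eq:W}, gives
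\[
E_1(t_j)\le CR^{-\alpha}E_1(t_j)+CR\,\Theta(t_j).
\]
Fixing $R=R_0$ with $CR_0^{-\alpha}\le1/2$ proves \eqref{eq:theta} at the spikes. For general $t_0$, use \eqref{eq:one} with $R=1$. We have $\Theta(t_j)/\jb{t_j-t_0}\lesssim\Theta(t_0)$, because $|t_j-t_0|<D/2$ and $\jb{t-t_0}\le\jb{t-t_j}\jb{t_j-t_0}$. This proves the claim.

\medskip\noindent
\emph{Step 4: from scale $D$ to scale $L$.} Translate so that $t_0=0$, and let $R_0\le D\le R\le L$. For a positive periodic measure $\zeta$ put
\[
I_\zeta(R)=\int_{\T_L}\frac{d\zeta}{\max\{R,|t|_L\}}=\int_R^\infty\zeta(\{t\in\T_L:|t|_L\le\rho\})\,\frac{d\rho}{\rho^2}.
\]
By \eqref{eq:theta}, $E_1(t_j)\lesssim\int W_D(t-t_j)\,d(E/D+\mu)$. Also
\[
\sum_j\frac{W_D(t-t_j)}{R+|t_j|_L}\le\frac1{R+|t|_L}\sum_j\Big(1+\frac{|t-t_j|}D\Big)^{1-n}\lesssim\frac1{R+|t|_L}.
\]
By periodicity, a sum over one period of integrals over $\R^d$ equals the integral over $\T_L$ of the sum over all $j$. Hence \eqref{eq:torus} becomes
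\begin{equation}\label{eq:ode}
\frac{E_R(0)}R\le C_0\Big(\frac{I_E(R)}D+I_\mu(R)\Big)
\end{equation}
for some $C_0\ge1$. Put $\beta_1=2^nC_0/D$ and suppose $\beta_1\le1/2$. For almost every $R$ we have $-RI_E'(R)\le2^nE_R(0)/R$, so \eqref{eq:ode} gives
\[
-\big(R^{\beta_1}I_E(R)\big)'\lesssim R^{\beta_1-1}I_\mu(R).
\]
We integrate from $D$ to $L$. By \eqref{eq:global}, $L^{\beta_1}I_E(L)\lesssim\eps_{\beta_1}(0)$. Moreover
\[
\int_1^\infty\frac{R^{\beta_1-1}}{\max\{R,r\}}\,dR\le\Big(\frac1{\beta_1}+\frac1{1-\beta_1}\Big)\max\{1,r\}^{\beta_1-1}.
\]
Thus $I_E(D)\lesssim\eps_{\beta_1}(0)/\beta_1\le D\,\eps_{\beta_1}(0)$, and \eqref{eq:ode} at $R=D$ gives $E_D(0)/D\lesssim\eps_{\beta_1}(0)$. The integral in $\Theta(0)$ is at most $C\eps_0(0)$ by \eqref{eq:W} and \eqref{eq:P}. So \eqref{eq:theta} yields $E_1(0)\lesssim\eps_{\beta_1}(0)$.

Finally, take $\kappa\ge1+1/\alpha$ with $2\pi\kappa\ge\max\{R_0,2^{n+1}C_0\}$. If $\beta=\beta_0$, use Step 1. Otherwise $\beta=2\pi\kappa/D<1$, so $D\ge R_0$ and $\beta_1\le\beta/2<1/2$, and Step 4 applies.\qed

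\subsection{Proof of Lemma~\ref{lem:interp}}\label{sec:interp}

We first prove (a) and the following statement.
\begin{itemize}
\item[(a$'$)] Any signs $\pm1$ on the lifted set $T$ are interpolated by some $p\in\B_{3/4}$ with $|p|\le1$.
\end{itemize}
For $d=1$ we cite two results about a set on the unit circle, a cut-off frequency $f$ and arbitrary unimodular values.
\begin{itemize}
\item If $f\ge128$ and the separation is at least $2/f$, the values are interpolated by a polynomial of degree $f$ with modulus at most $1-c\min\{1,f^2\dist(t,T)^2\}$, where $c>0$ is a numerical constant. See \cite[Proposition 2.1 and Lemma 2.5]{CFG14}, restated in \cite[Lemma 2.3]{FG13}.
\item If $f\ge10^3$ and the separation is at least $1.26/f$, they are interpolated by a polynomial of degree $f$ with modulus at most $1$ \cite[Proposition 2.3]{FG16}.
\end{itemize}
Regard $T$ as a subset of the circle of length $KL$. For (a), apply the first result with $K=128$ and $f=Kf_c$, and average the $K$ translates by multiples of $L$. For (a$'$), apply the second result with $f=3Kf_c/4$ to the signs in $[-KL/2,KL/2)$. This is allowed when $K$ is a multiple of $4000$, since $2\cdot\frac34>1.26$. As $K\to\infty$, a subsequence converges locally uniformly to the required function.

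For $d\ge2$ we use the construction of \cite{CFG14}. Let $\psi\in\B_{3/4}$ be an even Schwartz function with nonnegative Fourier transform and $\psi(0)=1$. Then $\nabla^2\psi(0)$ is negative definite and $|\psi(t)|\le1-c\min\{1,|t|^2\}$. Given any unimodular $v_j$, look for
\[
p=\sum_j\big(b_j\psi(\cdot-t_j)+b_j'\cdot\nabla\psi(\cdot-t_j)\big),\qquad p(t_j)=v_j,\quad\nabla p(t_j)=0 .
\]
As an operator on bounded sequences, this system is within $O(1/D)$ of the block diagonal operator with blocks $\operatorname{diag}(1,\nabla^2\psi(0))$. For large $D$ it therefore has a unique bounded solution, with $b_j=v_j+O(1/D)$ and $b_j'=O(1/D)$. On the Voronoi cell of $t_j$, the function $p-v_j\psi(\cdot-t_j)$ and its first two derivatives are $O(1/D)$. This function and its gradient vanish at $t_j$, so it is $O(\omega/D)$. Hence $|p|\le1-c\omega/2$ once $\gamma$ is large. By uniqueness, $p$ is periodic when $v$ is. This proves (a) and (a$'$).

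For (b), take $p$ from (a$'$) with $p(t_j)=1$ and $p(t_k)=-1$ for $k\ne j$. The points of $T$ are extrema of $\Re p$, so $\nabla\Re p=0$ on $T$. Set $\ell_j=\frac12(1+\Re p)\,\psi_0(\cdot-t_j)$, where $\psi_0\in\B_{1/4}$ is a fixed even Schwartz function with $\psi_0(0)=1$. (A similar use of two sign patterns appears in \cite[Remark 2]{PKP}.)\qed

\subsection{Proof of Lemma~\ref{lem:hole}}\label{sec:hole}

We introduce two operations, which are used again in Section~\ref{sec:scale}.

The first is a cut-off that preserves the band limit. Fix $\phi\in\B_{1/2}$ with $\phi\asymp W_1$ and $\int\phi=1$. It can be obtained by convolving $W_1$ with a nonnegative Schwartz function in $\B_{1/2}$. For $R\ge1$ let $\phi_R=\phi(\cdot/R)$ and
\[
\Dop_Rf(t)=\phi_R(t)\,f(\theta t),\qquad\theta=1-\frac1{2R}.
\]
The dilation frees exactly the bandwidth that $\phi_R$ uses, so $\Dop_R$ maps $\B$ into $\B$.

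The second is a correction at the spikes. Let $U>0$ satisfy $U(t)\le U(s)\jb{t-s}^{n+1}$ for all $t,s$, and $U=O(|t|^{-n})$. Put
\[
U^\sharp(t)=\sum_jU(t_j)\jb{t-t_j}^{-2n-1}.
\]
Then $U^\sharp\lesssim U$ everywhere, and $U\lesssim U^\sharp$ where $\omega<1$. For a function $F$ with $|\nabla^iF|\lesssim U$ for $i\le2$, define
\[
\Pi F(t)=\sum_j\big(F(t_j)+\nabla F(t_j)\cdot(t-t_j)\big)\ell_j(t).
\]
By Lemma~\ref{lem:interp}(b), $\Pi F\in\B$, and $F-\Pi F$ vanishes on $T$ together with its gradient. The decay of $\ell_j$ and Taylor's formula give
\begin{equation}\label{eq:Pi}
|\nabla^i\Pi F|\lesssim U^\sharp\quad(i\le2),\qquad|F-\Pi F|\lesssim\omega U .
\end{equation}
By \eqref{eq:test} it follows that
\begin{equation}\label{eq:trace}
\Big|\int F\,dh\Big|=\Big|\int(F-\Pi F)\,d\hat x+\int\Pi F\,d\nu\Big|\lesssim\int U\,d(E+\mu).
\end{equation}
The amplitudes $a_j$ do not appear on the right.

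Now let $t_0=0$ and $F=\phi_Rg-\Dop_Rg=\phi_R\,(g-g(\theta\,\cdot))$. The first three derivatives of $g$ are bounded, so $F$ satisfies the conditions above with $U=W_R\min\{1,\jb t/R\}$. Multiply \eqref{eq:mono} by $\phi_R$ and integrate. Applying \eqref{eq:test} to $\Dop_Rg$ and \eqref{eq:trace} to $F$, we get
\begin{equation}\label{eq:cacc}
\int W_R\,dE\lesssim\int W_R\min\{1,\jb t/R\}\,dE+\int W_R\,d\mu .
\end{equation}
We integrate this against $\alpha R^{-1-\alpha}\,dR$ over $[1,S]$. Put $V=(\jb t^{-\alpha}+S^{-\alpha})W_S$. Split the integrals at $R=\jb t$, and use $W_R\le(R/\jb t)^n$ below this value and $2^{-n}\le W_R\le1$ above it. With constants independent of $\alpha\in(0,1)$,
\begin{gather*}
2^{-n}\big(V-2S^{-\alpha}W_S\big)\le\int_1^SW_R\,\frac{\alpha\,dR}{R^{1+\alpha}}\lesssim V,\\
\int_1^SW_R\min\{1,\jb t/R\}\,\frac{\alpha\,dR}{R^{1+\alpha}}\lesssim\alpha V .
\end{gather*}
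Consequently
\[
\int V\,dE\le2S^{-\alpha}E_S(0)+C\alpha\int V\,dE+C\int V\,d\mu .
\]
All terms are finite, and we fix $\alpha$ so that $C\alpha\le1/2$. It remains to check that $W_1\le V$. Indeed $W_1/W_S=r^n$ with $r=(1+|t|/S)/\jb t\le\min\{1,\jb t^{-1}+S^{-1}\}$, so that $r^n\le r^\alpha\le\jb t^{-\alpha}+S^{-\alpha}$.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}\label{sec:scale}

The argument uses a test function adapted to $q$, constructed in Section~\ref{sec:barrier}.

\begin{lemma}\label{lem:barrier}
Let $q$ be a finite linear combination of waves $e^{i\xi\cdot t}$ with $|\xi|\le1$, and suppose $|q|\le1$. For every $R\ge1$ there is $f\in\B$ such that
\[
|f(t)|\lesssim\frac1{R+|t|}\quad\text{for all }t,\qquad
\Re\big(f(t)\overline{q(t)}\big)\gtrsim\frac{W_R(t)}R\quad\text{whenever }|q(t)|=1 .
\]
\end{lemma}

Let $t_0=0$, take $f$ from this lemma and put $F=\Dop_Sf\in\B$. Here $\theta\ge1/2$ and $|\nabla^if|\lesssim(R+|t|)^{-1}$, so
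\[
|\nabla^iF|\lesssim U\quad(i\le2),\qquad
|F-\phi_Sf|\lesssim W_S\,\frac{|t|}S\,\frac1{R+|t|}\le\frac{W_S}S .
\]
We also have $W_R/R\lesssim W_RW_S/R+W_S/S$. This is clear for $|t|\le S$ and follows from \eqref{eq:W} for $|t|>S$. Hence, on the set $\{|q|=1\}$,
\[
\Re(F\bar q)\ge\Phi:=c\,\frac{W_R}R-C\,\frac{W_S}S .
\]
Let $G=F-\Pi F\in\B$. On the same set,
\begin{equation}\label{eq:G}
\Re(G\bar q)\ge\omega\,(\Phi-CU^\sharp).
\end{equation}
Where $\omega=1$, this follows from $|\Pi F|\lesssim U^\sharp$. Where $\omega<1$, it follows from $|G|\lesssim\omega U\lesssim\omega U^\sharp$ and $\Phi\le|F|\lesssim U^\sharp$.

Since $G$ vanishes on $T$, \eqref{eq:test} gives
\[
\int\Re(G\bar q)\,d|\hat x|=\Re\int G\,dh=\Re\int G\,d\nu\lesssim\int U\,d\mu .
\]
The measure $|\hat x|$ is carried by $\{|q|=1\}$, so we may insert \eqref{eq:G} on the left. The lemma follows because $\int U^\sharp\,dE\le\sum_jU(t_j)E_1(t_j)$.\qed

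\subsection{Proof of Lemma~\ref{lem:barrier}}\label{sec:barrier}

We add one variable, setting $Q(X)=q(t)$ for $X=(t,u)\in\R^{d+1}$. Let $\Lambda$ be the Dirichlet-to-Neumann operator of the unit ball in $\R^{d+1}$. It multiplies spherical harmonics of degree $l$ by $l$. Differentiating the Poisson integral at the boundary gives
\begin{equation}\label{eq:DtN}
\Lambda v(\sigma)=2\,\mathrm{p.v.}\!\int_{\mathbb S^d}\frac{v(\sigma)-v(\sigma')}{|\sigma-\sigma'|^{d+1}}\,d\sigma',
\end{equation}
where $d\sigma'$ is normalized surface measure. Let $\Lambda$ act on the angular variable of $X=r\sigma$, and define
\[
\Lop Q(X)=\frac{\Lambda Q(X)-X\cdot\nabla Q(X)}{|X|^2},\qquad X\ne0 .
\]
We establish three properties of $\Lop Q$.

\medskip\noindent
\emph{Size.} For $r\ge1$, the function $v=Q(r\,\cdot)$ is bounded by $1$ and its second derivatives on the sphere are $O(r^2)$. Split \eqref{eq:DtN} at $|\sigma-\sigma'|=1/r$. On the inner part the linear Taylor term cancels by symmetry, and both parts are $O(r)$. Also $X\cdot\nabla Q=O(r)$. For $r\le1$ the numerator of $\Lop Q$ is $O(r^2)$, because $\Lambda-X\cdot\nabla$ annihilates affine functions. Therefore
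\begin{equation}\label{eq:size}
|\Lop Q(X)|\lesssim(1+|X|)^{-1}.
\end{equation}

\noindent
\emph{Spectrum.} We show that $\Lop Q$ has spectrum in the unit ball. By linearity it suffices to treat $Q=e^{i\xi\cdot X}$ with $0<|\xi|\le1$. Write $j_s(r)=r^{-s}J_s(r)$, where $J_s$ is the Bessel function. We use three classical facts, for which see \cite[Chapter IV]{SW}:
\begin{itemize}
\item the spherical harmonic component of $Q$ of degree $l$ is $Q_l(X)=H_l(X)\,j_{l+(d-1)/2}(|\xi||X|)$, where $H_l$ is a homogeneous harmonic polynomial of degree $l$;
\item $j_s'(r)=-r\,j_{s+1}(r)$;
\item $j_{l+(d+1)/2}(|X|)$ is a multiple of the Fourier transform of $(1-|\cdot|^2)_+^{\,l}$ on $\R^{d+1}$.
\end{itemize}
Since $\Lambda H_l=lH_l=X\cdot\nabla H_l$, the first two facts give
\[
\Lop Q_l(X)=|\xi|^2H_l(X)\,j_{l+(d+1)/2}(|\xi||X|).
\]
By the third, this function has spectrum in the unit ball. It is the component of degree $l$ of the bounded function $\Lop Q$, so its supremum grows at most polynomially in $l$. Hence for $0<\varrho<1$ the series $\sum_l\varrho^l\Lop Q_l$ converges uniformly and has spectrum in the unit ball. On each sphere it is a Poisson integral of $\Lop Q$, so it converges to $\Lop Q$ boundedly and pointwise as $\varrho\uparrow1$. This proves the assertion. By the Paley--Wiener--Schwartz theorem, the slices $f_\rho(t)=\Lop Q(t,\rho)$, $\rho\ge1$, belong to $\B$.

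\medskip\noindent
\emph{Sign.} Fix $t$ with $|q(t)|=1$, and let $\eta(s)=1-\Re\big(q(s)\overline{q(t)}\big)$. Then $\eta\ge0$ and $\eta(t)=0$, so $\nabla\eta(t)=0$. The term $X\cdot\nabla Q$ therefore contributes nothing to $\Re(f_\rho\bar q)(t)$. With $X=(t,\rho)$, $r=|X|$ and $Y=(s,u)$, formula \eqref{eq:DtN} gives
\[
\Re(f_\rho\bar q)(t)=\frac cr\int_{|Y|=r}\frac{\eta(s)}{|X-Y|^{d+1}}\,dS(Y)\ge0 .
\]
Suppose $|t|\le\rho/2$. The part of the upper hemisphere above $\{|s|\le\rho/2\}$ contains $X$ and is a graph of slope at most $1$. Since $r\le2\rho$,
\begin{equation}\label{eq:sign}
\Re(f_\rho\bar q)(t)\gtrsim\frac1\rho\int_{|s|\le\rho/2}\frac{\eta(s)}{|t-s|^{d+1}}\,ds .
\end{equation}

\medskip
To conclude, put
\[
f^{(1)}=R\int_R^\infty f_\rho\,\frac{d\rho}{\rho^2},\qquad f^{(2)}=\frac{\phi_R}{R}\,(\phi*q).
\]
Both functions lie in $\B$; for the second, each factor lies in $\B_{1/2}$. Both are $O((R+|t|)^{-1})$, the first by \eqref{eq:size}. Let $|q(t)|=1$. For each $s$ we keep only the values $\rho\ge R+2|t|+2|s|$ in \eqref{eq:sign}, and obtain
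\[
\Re(f^{(1)}\bar q)(t)\gtrsim\int\frac{R\,\eta(s)\,ds}{(R+|t|+|s|)^2\,|t-s|^{d+1}}
\gtrsim\frac{\phi_R(t)}R\int\eta(s)\phi(t-s)\,ds .
\]
The last step uses $R+|t|+|s|\le2(R+|t|)\jb{t-s}$ and $n=d+3$. On the other hand, since $\int\phi=1$,
\[
\Re(f^{(2)}\bar q)(t)=\frac{\phi_R(t)}R\Big(1-\int\eta(s)\phi(t-s)\,ds\Big).
\]
For a large enough constant $C$, the function $f=Cf^{(1)}+f^{(2)}$ thus satisfies $\Re(f\bar q)(t)\ge\phi_R(t)/R$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We construct a measure with zero data whose central part is an alternating comb. Such combs are certified by a cosine, a known source of failure for total-variation minimization \cite{BL,Condat}. In this section all implicit constants are numerical.

Let $d=1$. Put $M=2f_c$ and use the variable $u=Mt\in(-M/2,M/2]$, so that $N\le M/8$. Let $J=\lfloor(N-1)/m\rfloor$ and $s(u)=\frac M\pi\sin\frac{\pi u}M$. Define
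\[
\Psi(u)=\frac{s(u-1)}{s(u-\tau)},\qquad
P(u)=\prod_{j=1}^J\frac{s(jm+1)^2-s(u)^2}{s(jm+\frac12)^2-s(u)^2},\qquad
Z_0(u)=\frac{\prod_{k=N+1}^{2N-1}s(k-u)}{\prod_{k=N}^{2N-1}s(k+\frac12-u)},
\]
and set $Z(u)=Z_0(u)Z_0(-u)$ and $H=\Psi PZ$. The function $H$ is $M$-periodic and tends to zero as $|\operatorname{Im}u|\to\infty$. Its poles are real and simple, and none is an integer. Let
\[
h_H=\sum_v\Big(\Res_{u=v}\frac{\pi H(u)}{\sin\pi u}\Big)\delta_v,
\]
where $v$ runs over the poles of $H(u)/\sin\pi u$ in one period. For $|k|\le f_c$, the function $e^{-2\pi iku/M}/\sin\pi u$ is $M$-periodic and stays bounded as $|\operatorname{Im}u|\to\infty$. The residue theorem on a period strip gives $\F h_H=0$. The measure $h_Z$, defined in the same way from $Z$, also satisfies $\F h_Z=0$.

Let $\hat x$ be the restriction of $h_H$ to the integers $l$ with $|l|\le N$, and let $x=\hat x-h_H$. Then $\F x=\F\hat x$ and $x=x_T+w$, where
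\[
T=\{\tau\}\cup\{\pm(jm+\tfrac12):1\le j\le J\}
\]
and $w$ is the restriction of $-h_H$ to $\{|u|>N\}$. In the variable $u$, the set $T$ is $m$-separated, and $w\ne0$ is supported at distance at least $N$ from $\tau$. We take $t_0=\tau/M$.

For integers $|l|\le N$ we have $\hat x(\{l\})=(-1)^lH(l)$, and each of $\Psi(l)$, $P(l)$, $Z(l)$ is nonnegative. So the polynomial $\cos\pi u$, of degree $f_c$, satisfies $\int\cos\pi u\,d\hat x=\TV{\hat x}$. Its integral against any measure with the same data has the same value. It follows that $\hat x$ solves \eqref{eq:tv} and that every solution is supported in $\{|\cos\pi u|=1\}$. In particular, every solution vanishes on $\{|u-\tau|<\tau\}$.

It remains to compare $a_0$ with $\TV w$. Computing the residue at $\tau$, and noting that $P(\tau)\ge P(0)$, we find
\begin{equation}\label{eq:a0}
|a_0|\gtrsim\tau^{-1}P(0)Z(\tau).
\end{equation}
On the support of $w$ we have $0\le P\le1$ and $|\Psi|\le1+1/|s(u-\tau)|\le3$. Thus $\TV w\le3|h_Z|(\{|u|>N\})$. At integers with $N<|l|\le M/2$ we have $Z(l)\le0$. Testing $h_Z$ against $\cos\pi u$, which vanishes at the poles of $Z$, shows that $\sum_lZ(l)=0$ over one period. Hence
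\begin{equation}\label{eq:w}
\TV w\lesssim\sum_{|l|\le N}Z(l)+\sum_{k=N}^{2N-1}\big|\Res_{k+1/2}Z\big| .
\end{equation}

On $[-M/2,M/2]$ the function $\log(s(v)/v)$ is bounded and its derivative is at most $2/M$ in modulus. For $|u|\le2N$, all arguments of $s$ in $Z_0(u)$ lie in this interval. All factors but one can be grouped into fewer than $N$ ratios whose two arguments differ by $1/2$. Replacing $s(v)$ by $v$ therefore changes the values and residues of $Z_0$ on $[-2N,2N]$ by factors bounded above and below. The same is true of $P(0)$, so
\[
P(0)\asymp\prod_{j=1}^J\Big(1+\frac1{2jm+1}\Big)^2\ge\exp\sum_{j=1}^J\frac1{m(j+1)}\gtrsim(J+1)^{1/m}\gtrsim N^{1/m},
\]
since $J+1\ge N/m$. The replacement turns $Z_0$ into a rational function $b$. For $-2N\le u\le N$,
\[
b(u)=\frac{\Gamma(N+\frac12-u)}{\Gamma(N+1-u)}\cdot\frac{\Gamma(2N-u)}{\Gamma(2N+\frac12-u)}\asymp\frac1{\sqrt{N(N+1-u)}} .
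\]
Therefore
\[
Z(\tau)\asymp N^{-2},\qquad
\sum_{|l|\le N}Z(l)\asymp\frac1N\sum_{|l|\le N}\frac1{\sqrt{(N+1)^2-l^2}}\asymp\frac1N .
\]
The zeros and poles of $b$ interlace, so its residues all have one sign. Their absolute values sum to $1$, because $b(u)\sim-1/u$ at infinity. Since $b(-k-\frac12)\asymp1/N$ for $N\le k<2N$, the second sum in \eqref{eq:w} is also $O(1/N)$. Now \eqref{eq:a0} and \eqref{eq:w} give
\[
|a_0|\gtrsim\tau^{-1}N^{-2+1/m}\gtrsim\tau^{-1}N^{-1+1/m}\TV w .
\]

For $d\ge2$, place all these measures on the first coordinate axis. Their Fourier coefficients at $k$ depend only on $k_1$, so $\F x=\F\hat x$ still holds. The same cosine, as a function of the first coordinate, shows that every solution is supported on the hyperplanes where that coordinate is a multiple of $\lambda_c/2$. These hyperplanes are at distance at least $\tau\lambda_c/2$ from the spike.\qed

\end{document}
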